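# Determination of a Lipschitz region by the optimal values of polyhedral parabolic differential inclusions: the critical spatial dimension is five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper deals with the dependence on the region of the optimal value in the first mixed problem for parabolic differential inclusions (DFIs) with Laplace operator. Regions are bounded connected Lipschitz open subsets of $\mathbb R^N$, solutions are classical, the horizon is fixed, the number of unknown functions is arbitrary, and the data do not depend on the space variable. Suppose that no polyhedral problem with constant coefficients and zero initial and boundary values costs more in one region than in another. For $N\le5$ it is proved that the two regions are then congruent. The same holds in every dimension if one of them is a convex polytope. The bound is sharp: for each $N\ge6$ there are two non-congruent convex regions in which all convex problems have the same optimal values. For $N=6$ these are balls of the spectral and nuclear norms of $3\times2$ matrices. Nonconvex inclusions distinguish regions in every dimension.

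## 1. INTRODUCTION

Optimization of partial differential inclusions is usually studied in a region fixed in advance; see the book [13]. In the paper [14] Mahmudov considers the first mixed problem for $u_t-\Delta u\in F$ in a rectangle, where $F$ has a convex graph. He proves sufficient conditions of Euler-Lagrange type and specializes them to the polyhedral model $A(u_t-\Delta u)-Bu\le d$.

This model suggests another question. If the cost does not depend on position or time, and the initial and boundary values vanish, then a polyhedral problem is a finite table of numbers and can be posed in any region. *Can one region be at least as good as another for all such problems? In particular, do the optimal values determine the region?* We have not found these questions in the literature.

The classical question of this kind is Kac's question on the spectrum [11], answered negatively in [7]. Our simplest problems record the heat content. The paper [4] shows that isospectral polygons can have different heat contents, and [17] shows that the heat content determines a triangle among triangles. The recent preprints [2,24] reconstruct a manifold or a region from other enrichments of spectral data. The closest analogue of our question is discrete: fractionally isomorphic graphs are those which colour refinement cannot distinguish [23], and colour refinement reduces a linear program without changing its value [8].

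The geometric ideas used below come from the theory of Riemannian foliations. In [16] a Riemannian submersion is built from an algebra of polynomials invariant under $\Delta$. Averaging over leaves is developed in [12], and in [1] principal curvatures of leaves are read off from the quotient. Riemannian foliations of spheres with leaves of dimension at most three are homogeneous [9,21]. Non-congruent foliations with isometric quotients are constructed in [22]. Mendes [15, Remark 2] observed that the orbit space of $SO(2)\times SO(3)$ in $\mathbb R^2\otimes\mathbb R^3$ has an isometry that does not lift; our counterexample rests on this isometry.

The present paper determines exactly the dimensions in which the optimal values identify every bounded connected Lipschitz region. These are $N\le5$, and in these dimensions a one-sided comparison of the values already forces congruence. The material is arranged as follows.

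In *Section* 2 the problems are stated and the needed facts on the heat equation and convex functions are collected.

In *Section* 3 inequalities between optimal values are turned into equalities by a continuous counterpart of colour refinement. It follows that the Laplace operators of the two regions reduce locally to one and the same operator.

In *Section* 4 we show that for $N\le5$ two such reductions differ by a rigid motion. Our foliations are given only near one leaf, so we argue directly and do not use the global classifications quoted above.

In *Section* 5 congruence of the regions is proved for $N\le5$, and for every $N$ when one of them is a convex polytope (Theorem 5.1).

*Section* 6 contains the counterexample for convex problems in all dimensions $N\ge6$ (Theorem 6.1). It also shows that nonconvex inclusions admit no such example.

## 2. NECESSARY FACTS AND FORMULATION OF THE PROBLEMS

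A *region* is a nonempty bounded connected open set $D\subset\mathbb R^N$ with Lipschitz boundary. Rigid motions may reverse orientation. We fix $T>0$ and write $Q=D\times(0,T)$ and $P=\partial_t-\Delta$. Consider the following problem, labelled (PC):

$$\text{minimize}\quad J[u]=\int_0^T\!\!\int_D g(u(x,t),t)\,dx\,dt,\tag{1}$$

$$Pu(x,t)\in F(u(x,t),t),\quad (x,t)\in Q,\tag{2}$$

$$u(x,t)=\beta(t)\quad\text{if } t=0 \text{ or } x\in\partial D.\tag{3}$$

Here $F(\cdot,t):\mathbb R^n\rightrightarrows\mathbb R^n$, the functions $g:\mathbb R^n\times[0,T]\to\mathbb R$ and $\beta:[0,T]\to\mathbb R^n$ are continuous, and $n$ is arbitrary. As in [14], feasible solutions are classical; precisely, we require $u\in C^{2,1}(Q)\cap C(\overline Q)$. The infimum of $J$ is denoted by $V(D)$, and $V(D)=+\infty$ if nothing is feasible.

The problem is *convex* if $\operatorname{gph}F(\cdot,t)$ and $g(\cdot,t)$ are convex for each $t$. It is called *polyhedral*, and labelled (PPC), if $\beta=0$, the cost $g=g(u)$ is a maximum of finitely many affine functions, and (2) reads

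$$A\,Pu-Bu\le d\tag{4}$$

with constant $A,B,d$.

A function on $\mathbb R^r$ is called *monotone* if it is nondecreasing in each variable. A problem (PPC) is *triangular* if $g$ is monotone and (4) has the form

$$Pu_j+\lambda_ju_j\ge\varphi_j(u_1,\dots,u_{j-1}),\quad j=1,\dots,n,\tag{5}$$

where $\lambda_j\ge0$, the $\varphi_j$ are monotone convex polyhedral functions, and $\varphi_1$ is a constant.

Let $S_s$, $s\ge0$, be the Dirichlet heat semigroup of $D$, and put $\theta_s=S_s1$. We use the following standard facts; for the parabolic theory see [6].

**(H1)** The $S_s$ are positive self-adjoint contractions of $L^2(D)$. For bounded $f$ and $s>0$, the function $S_sf$ is bounded, real analytic in $D$, and tends to zero at $\partial D$. Moreover, $\theta_s>0$ in $D$.

**(H2)** If $f\in C^\infty(D)$ is bounded, then $S_sf(x)$ is smooth on $D\times[0,\infty)$. Hence $(S_sf-f)/s\to\Delta f$ as $s\to0$, locally uniformly with all derivatives.

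**(H3)** If $h$ is continuous on $\overline Q$ and locally Lipschitz in $Q$, then

$$G_\lambda h(\cdot,t)=\int_0^te^{-\lambda s}S_sh(\cdot,t-s)\,ds\tag{6}$$

is the classical solution of $Pv+\lambda v=h$ with zero initial and boundary values.

We also need two elementary facts on convex functions.

**(M1)** On any cube, a monotone convex function is a uniform limit of monotone convex polyhedral functions, namely maxima of supporting affine functions.

**(M2)** A smooth function which is monotone and convex on a closed cube extends to a monotone convex function on $\mathbb R^r$, namely the supremum of its tangent affine functions. In particular, put

$$\kappa_C(z)=\sum_{j=1}^r(z_j+C)^2 .$$

For smooth $\psi$ and large $K$, both functions $K\kappa_C\pm\psi$ extend in this way from the cube $|z_j|\le C-1$.

## 3. COMPARISON OF TWO REGIONS BY TRIANGULAR POLYHEDRAL PROBLEMS

Throughout this section $D_1,D_2\subset\mathbb R^N$ are regions, $N$ is arbitrary, and the following condition is assumed.

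**CONDITION V** *$V(D_1)\le V(D_2)$ for every triangular problem (PPC).*

Let $\Omega$ be the disjoint union of $D_1$ and $D_2$. The operators $S_s$, $G_\lambda$, $\Delta$ act on each part separately. A constant on $\Omega$ has the same value on both parts. Put

$$\Lambda f=\int_{D_2}f\,dx-\int_{D_1}f\,dx .$$

Let $\mathcal K$ be the smallest class of functions on $\Omega\times(0,T)$ which contains the constants and is stable under the operators $G_\lambda$, $\lambda\ge0$, and under substitution into monotone convex polyhedral functions.

**LEMMA 3.1** *Every triangular problem has an optimal solution, and*

$$\int_0^T\Lambda h(\cdot,t)\,dt\ge0,\quad h\in\mathcal K.\tag{7}$$

*Proof.* Define successively $\tilde u_j=G_{\lambda_j}\varphi_j(\tilde u_1,\dots,\tilde u_{j-1})$. By (H3), $\tilde u$ is feasible for (5). By the maximum principle and induction on $j$, every feasible $u$ satisfies $u_j\ge\tilde u_j$. Since $g$ is monotone, $\tilde u$ is optimal.

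Now let $h\in\mathcal K$. List the applications of operators $G_\lambda$ in the order in which they occur in the construction of $h$. Monotone convex polyhedral functions are stable under composition, so $h=g(\tilde u)$ for a triangular problem which is the same for both regions. The left side of (7) is $V(D_2)-V(D_1)$. □

Taking $h=\pm1$ we get $\Lambda1=0$.

We now pass to functions independent of time. Put $\tau_m=2^{-m-3}T$, so that $\sum_{m\ge0}\tau_m=T/4$. Let $\mathcal C_0$ consist of the constants, and let $\mathcal C_{m+1}$ consist of all functions

$$\varphi(S_{s_1}f_1,\dots,S_{s_r}f_r),\qquad f_j\in\mathcal C_m,\quad \varphi\text{ monotone and convex},\tag{8}$$

with $0\le s_j\le\tau_m$. These are increasing convex cones of bounded continuous functions on $\Omega$. Each is stable under substitution into monotone convex functions. By (M2), the space $\mathcal A_m=\mathcal C_m-\mathcal C_m$ is stable under substitution into arbitrary smooth functions. In particular, it is an algebra. Put $\mathcal A=\bigcup_m\mathcal A_m$.

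**LEMMA 3.2** *$\Lambda f\ge0$ for every function $f$ of the form (8), even if we only require $0\le s_j\le T/4$.*

*Proof.* Let $\overline{\mathcal K}$ be the closure of $\mathcal K$ in $L^2(\Omega\times(0,T))$. It satisfies (7) and is stable under the operations defining $\mathcal K$. By (M1), its bounded elements may also be substituted into any monotone convex function.

Put $\Sigma_sh(\cdot,t)=S_sh(\cdot,t-s)$ for $t>s$, and $\Sigma_sh(\cdot,t)=0$ otherwise. This is a strongly continuous contraction semigroup, and its resolvent is (6). The exponential formula [20, Section 1.8] gives

$$\Sigma_sh=\lim_{j\to\infty}\Big(\frac js\,G_{j/s}\Big)^jh,\quad s>0 .$$

Hence $\Sigma_s\overline{\mathcal K}\subset\overline{\mathcal K}$.

Call a function $f$ on $\Omega$ *available after $t_0$* if some bounded $h\in\overline{\mathcal K}$ satisfies $h(\cdot,t)=f$ for $t>t_0$. In that case $S_sf$ is available after $t_0+s$. Availability is preserved by monotone convex functions. By induction, all elements of $\mathcal C_m$ are available after $T/4$, and the function $f$ of the lemma is available after $T/2$.

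Take the corresponding $h$ and a constant $C\ge\sup h$. The functions

$$\max\{h,\ C+K\,\Sigma_{T/2}(-1)\},\quad K>0,$$

belong to $\overline{\mathcal K}$ and equal $C$ for $t<T/2$. Since $\theta_{T/2}>0$, they converge boundedly to $f$ for $t>T/2$ as $K\to\infty$. Now (7) and $\Lambda1=0$ give $\Lambda f\ge0$. □

The self-adjointness of $S_s$ turns these inequalities into equalities.

**THEOREM 3.1** *Under Condition V, $\Lambda f=0$ for all $f\in\mathcal A$.*

*Proof.* This holds on $\mathcal A_0$. Assume that it holds on $\mathcal A_m$. Let $f,h\in\mathcal C_m$ and $0\le s\le T/4$, and choose $C>1+\sup|h|+\sup|S_sf|$. For $0<\varepsilon<1/C$ consider

$$\varphi(a,b)=(a+C)^2+\varepsilon(C\pm a)b+\varepsilon^2(b+C)^2 .$$

Its Hessian has positive diagonal and determinant $3\varepsilon^2$, so $\varphi$ is convex. It is monotone on the square $|a|,|b|\le C-1$. By (M2) and Lemma 3.2, $\Lambda\varphi(h,S_sf)\ge0$. The first term contributes zero, because $(h+C)^2\in\mathcal A_m$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain

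$$\Lambda\big((C\pm h)S_sf\big)\ge0 .\tag{9}$$

The choices $f=1$ and $f=-1$ give $\Lambda(h\theta_s)=0$. By self-adjointness this means that $\Lambda(S_sh)=0$, for every $h\in\mathcal C_m$. Returning to (9) with general $f$, we conclude that

$$\Lambda(S_sf)=\Lambda(h\,S_sf)=0,\qquad f,h\in\mathcal C_m,\quad 0\le s\le T/4.\tag{10}$$

Now let $z_j=S_{s_j}f_j$, where $f_j\in\mathcal C_m$ and $s_j\le\tau_m$. Since $2\tau_m\le T/4$, formula (10) yields

$$\Lambda z_j=0,\qquad \Lambda(z_j^2)=\Lambda(f_j\,S_{2s_j}f_j)=0 .$$

Thus $\Lambda\kappa_C(z)=0$ for all $C$. Lemma 3.2, applied to $K\kappa_C\pm\psi$, gives $\Lambda\psi(z)=0$ for smooth $\psi$. By uniform approximation the same holds for continuous $\psi$. Hence $\Lambda=0$ on $\mathcal C_{m+1}$. □

Let $\mathcal R$ be the smallest $\Delta$-invariant algebra of functions on $\Omega$ containing the constants and all $\theta_s$, $0<s\le\tau_0$. Its elements are real analytic. Together with $f$ and $h$ it contains

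$$\langle\nabla f,\nabla h\rangle=\tfrac12\big(\Delta(fh)-f\Delta h-h\Delta f\big).$$

We abbreviate $\theta=\theta_{\tau_0}$. By (H1), the sets $\{\theta\ge c\}$, $c>0$, are compact.

**LEMMA 3.3** *For each $p_1\in D_1$ there is $p_2\in D_2$ such that $f(p_1)=f(p_2)$ for all $f\in\mathcal R$. The same holds with the regions interchanged.*

*Proof.* Let $f_1=\theta,f_2,\dots,f_r\in\mathcal A$ and $0<\varepsilon<\theta(p_1)$. The set

$$\{p\in D_2:\ |f_j(p)-f_j(p_1)|\le\varepsilon,\ j=1,\dots,r\}$$

is compact. To see that it is nonempty, take a smooth $\psi\ge0$ which is positive at $(f_j(p_1))_j$ and supported in the $\varepsilon$-cube about this point. The integral of $\psi(f_1,\dots,f_r)$ over $D_1$ is positive. By Theorem 3.1, so is its integral over $D_2$.

These compact sets therefore have the finite intersection property. A common point $p_2$ satisfies $f(p_1)=f(p_2)$ for all $f\in\mathcal A$.

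This equality persists on the closure $\mathcal B$ of $\mathcal A\cap C^\infty(\Omega)$ in $C^\infty(\Omega)$. If $f\in\mathcal A_m$ is smooth, then $(S_sf-f)/s$ is a smooth element of $\mathcal A_{m+1}$ for small $s$. So $\Delta f\in\mathcal B$ by (H2). By continuity, the algebra $\mathcal B$ is $\Delta$-invariant. It contains the generators of $\mathcal R$, and hence all of $\mathcal R$. The argument is symmetric in $D_1,D_2$. □

**DEFINITION 3.1** *Let $U_1,U_2\subset\mathbb R^N$ be open and let $Z\subset\mathbb R^k$, $k\ge1$, be an open ball. Smooth proper submersions $\pi_i$ of $U_i$ onto $Z$ with connected fibres form a common reduction of rank $k$ if there is one differential operator $\mathcal D$ on $Z$ such that*

$$\Delta(\varphi\circ\pi_i)=(\mathcal D\varphi)\circ\pi_i,\qquad\varphi\in C^\infty(Z),\quad i=1,2.\tag{11}$$

**THEOREM 3.2** *Assume Condition V, and let $k$ be the largest dimension of $\operatorname{span}\{\nabla f(p):f\in\mathcal R\}$, $p\in\Omega$. Then there is a common reduction of rank $k$ with $U_i\subset D_i$, such that every $f\in\mathcal R$ has the form $f=\bar f\circ\pi_i$ on $U_i$, with $\bar f$ independent of $i$.*

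*Proof.* Since $\theta$ is not constant on $D_1$, we have $k\ge1$. Choose $f_1,\dots,f_k\in\mathcal R$ whose Gram matrix $\Gamma=(\langle\nabla f_a,\nabla f_c\rangle)$ is nonsingular at some point. Its entries belong to $\mathcal R$. So there are points $p_1,p_2$ as in Lemma 3.3 at which $\det\Gamma\ne0$. Put $\pi=(f_1,\dots,f_k)$ and $b_0=\pi(p_1)=\pi(p_2)$.

On $\Omega'=\{\det\Gamma\ne0\}$ the map $\pi$ is a submersion. By the maximality of $k$, each $f\in\mathcal R$ is constant on the components of its fibres in $\Omega'$. The component $M_i$ through $p_i$ is closed in $\Omega'$ and lies in the compact set

$$\{\theta=\theta(p_i),\ \det\Gamma=\det\Gamma(p_i)\}\subset\Omega' .$$

Hence $M_i$ is compact. If $r_i$ is a tubular retraction onto $M_i$, then $(r_i,\pi)$ maps a neighbourhood $U_i\subset D_i\cap\Omega'$ of $M_i$ diffeomorphically onto $M_i\times Z$, for a small ball $Z$ about $b_0$. Put $\pi_i=\pi|_{U_i}$.

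Each $f\in\mathcal R$ equals $f^{(i)}\circ\pi$ on $U_i$, with $f^{(i)}$ analytic on $Z$. By the chain rule,

$$(\partial_af^{(i)})\circ\pi=\sum_c(\Gamma^{-1})_{ac}\langle\nabla f_c,\nabla f\rangle .$$

By induction, each derivative of $f^{(i)}$, composed with $\pi$, is an element of $\mathcal R$ divided by a power of $\det\Gamma$, and this expression does not depend on $i$. Evaluating at $p_1$ and $p_2$, we see that $f^{(1)}$ and $f^{(2)}$ have the same Taylor series at $b_0$. Thus $f^{(1)}=f^{(2)}=:\bar f$. Finally, (11) holds with

$$\mathcal D=\sum_{a,c}\overline{\Gamma_{ac}}\,\partial_a\partial_c+\sum_a\overline{\Delta f_a}\,\partial_a .\qquad\square$$

## 4. EQUIVALENCE OF COMMON REDUCTIONS IN LOW DIMENSION

Let $\pi_1,\pi_2$ be a common reduction of rank $k$, and put $\ell=N-k$. The principal part of $\mathcal D$ defines a Riemannian metric on $Z$ for which both $\pi_i$ are Riemannian submersions. We use their basic properties [10,19].

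If $\vec H$ is the trace of the second fundamental form of the fibres, then

$$\Delta(\varphi\circ\pi_i)=(\Delta_Z\varphi)\circ\pi_i-\langle\vec H,\nabla(\varphi\circ\pi_i)\rangle .$$

So for both $i$ the field $\vec H$ is the horizontal lift of the vector field $H=\Delta_Z-\mathcal D$.

Fix $b\in Z$, and put $E=T_bZ$ and $M_i=\pi_i^{-1}(b)$. For $\xi\in E$ let $\hat\xi$ be the normal field along $M_i$ which projects to $\xi$. We identify the normal spaces with $E$ in this way. For a tangent vector $v$, split the derivative of $\hat\xi$ into tangential and normal parts:

$$d\hat\xi(v)=-W_\xi v+\alpha_\xi v,\qquad\langle\alpha_\xi v,\hat\eta\rangle=\langle a(\xi,\eta),v\rangle .\tag{12}$$

Here $W_\xi$ is the shape operator, and $\operatorname{tr}W_\xi=\langle H,\xi\rangle$. The tangent field $a(\xi,\eta)$ is bilinear and skew-symmetric in $\xi,\eta$.

Horizontal lines project to geodesics. Hence, for small $\xi$,

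$$\pi_i(q+\hat\xi(q))=\exp_b\xi,\qquad q\in M_i,\tag{13}$$

and $q\mapsto q+\hat\xi(q)$ is a diffeomorphism between the two fibres.

**LEMMA 4.1** *The polynomials*

$$|a(\xi,\eta)|^2\qquad\text{and}\qquad\Pi(\xi)=\det\big((I-W_\xi)^2+\alpha_\xi^*\alpha_\xi\big)$$

*depend neither on the point of $M_i$ nor on $i$.*

*Proof.* Since $U_i$ is flat, O'Neill's formula reads $\langle R_Z(\xi,\eta)\eta,\xi\rangle=3|a(\xi,\eta)|^2$. This gives the first assertion.

By (12), $\Pi(\xi)$ is the squared Jacobian of $q\mapsto q+\hat\xi(q)$. By the first variation of the volume element, for small $\xi$ this Jacobian equals

$$\exp\Big(-\int_0^1\langle H(c(s)),\dot c(s)\rangle\,ds\Big),\qquad c(s)=\exp_b s\xi .$$

This expression involves only $Z$ and $H$. □

**LEMMA 4.2** *For each $i$ there is $\eta_0\in E$ such that $W_{\eta_0}=I$ and $\alpha_{\eta_0}=0$ on $M_i$.*

*Proof.* Let $h(b)$ be the mean value of $|q|^2$ over the fibre $\pi_i^{-1}(b)$. The map in (13) has constant Jacobian, so

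$$h(\exp_b\xi)=h(b)+2\operatorname{mean}\langle q,\hat\xi\rangle+|\xi|^2 .$$

This holds at every $b\in Z$. Therefore the Hessian of $h$ is twice the metric, and $|\nabla h|^2-4h$ is constant on $Z$.

Integrating $\frac12\Delta_{M_i}|q|^2=\ell+\langle q,\vec H\rangle$ over the fibre, we find $dh(H)=-2\ell$. Hence $\mathcal Dh=2k+2\ell=2N$. The function $\tilde h=h\circ\pi_i$ thus satisfies

$$\Delta\tilde h=2N,\qquad|\nabla\tilde h|^2=4\tilde h+\text{const}.$$

Bochner's identity gives $|\nabla^2\tilde h|^2=\frac12\Delta|\nabla\tilde h|^2=4N$. Consequently $|\nabla^2\tilde h-2I|^2=4N-8N+4N=0$. It remains to take $\eta_0=-\frac12\nabla h(b)$. □

For an orthonormal tangent frame $e_1,\dots,e_\ell$ on $M_i$ put $c_{jmr}=\langle\nabla_{e_j}e_m,e_r\rangle$.

**LEMMA 4.3** *Suppose that $W$ and $a$ have the same components in some orthonormal frames at $q_1\in M_1$ and $q_2\in M_2$. Suppose also that one of the following holds:*

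*(a) on both fibres $a=0$ and all $W_\xi$ are parallel;*

*(b) the frames extend to local frames in which $c_{jmr}$ and the components of $W$ and $a$ are constants, the same for both fibres.*

*Then there is a rigid motion $O$ such that $\pi_2\circ O=\pi_1$ near $q_1$.*

*Proof.* Let $O$ take $q_1$, the frame at $q_1$ and the vectors $\hat\xi(q_1)$ to the corresponding objects at $q_2$. For small $v\in\mathbb R^\ell$ follow the curve $\dot q=\sum v_je_j$ from $q_i$. In case (a) the frame is carried along by parallel transport, so the curve is a geodesic.

By the Gauss formula and (12), the point $q$, the vectors $e_j$ and the lifts of a basis of $E$ satisfy a linear system of ordinary differential equations with constant coefficients. This system is the same for $i=1,2$. So $O$ takes the first solution to the second.

The curves cover a neighbourhood of $q_1$ in $M_1$. On it, $Oq\in M_2$ and $O(q+\hat\xi(q))=Oq+\hat\xi(Oq)$. The assertion follows from (13). □

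**THEOREM 4.1** *If $N\le5$, or if $\ell\le1$, then there is a rigid motion $O$ such that $\pi_2\circ O=\pi_1$ on a nonempty open subset of $U_1\cap O^{-1}U_2$.*

*Proof.* We verify the hypotheses of Lemma 4.3. For $\ell=0$ there is nothing to check. By Lemma 4.1, either $a=0$ on both fibres, or $a\neq0$ at every point of both.

*Case 1: $\ell=1$.* Here $W_\xi=\langle H,\xi\rangle$ and $c_{111}=0$. Write $a(\xi,\eta)=\omega(\xi,\eta)e_1$. Lemma 4.1 determines the polynomial $\omega^2$, and hence $\omega$ up to sign. By continuity $\omega$ is constant. Reversing $e_1$ on $M_2$ if necessary, we obtain (b).

*Case 2: $\ell\ge2$ and $a=0$.* The fields $\hat\xi$ are parallel in the normal bundle, so the $W_\xi$ commute by the Ricci equation. In a common eigenbasis, $W_\xi e_j=\langle\nu_j,\xi\rangle e_j$ with $\nu_j\in E$, and

$$\Pi(\xi)=\prod_{j=1}^\ell(1-\langle\nu_j,\xi\rangle)^2 .$$

Thus the list $\nu_1,\dots,\nu_\ell$ is the same, up to order, at all points of both fibres. In particular, smooth local eigenframes exist. For the second fundamental form $\mathrm{II}$ we have

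$$(\nabla_{e_j}\mathrm{II})(e_m,e_r)=(\nu_m-\nu_r)\,c_{jmr}.\tag{14}$$

By the Codazzi equation, (14) is symmetric in $j,m,r$. So it vanishes whenever two of $\nu_j,\nu_m,\nu_r$ coincide. If the list has at most two distinct members, we obtain (a).

Otherwise $\ell\ge3$. By Lemma 4.2, all $\nu_j$ lie on the affine hyperplane $\langle\nu,\eta_0\rangle=1$, which forces $k\ge2$. Since $N\le5$, we have $\ell=3$ and $k=2$. Then $\nu_j=\nu_0+t_j\zeta$, with $\zeta\ne0$ and distinct numbers $t_j$.

By the symmetry of (14), $c_{jmr}=0$ if an index is repeated, and otherwise $c_{jmr}=\gamma/(t_m-t_r)$ with a single function $\gamma$. The Gauss equation now gives an identity going back to Cartan [5]:

$$\langle\nu_1,\nu_2\rangle=-c_{123}c_{231}-(c_{123}-c_{213})c_{321}=\frac{2\gamma^2}{(t_1-t_3)(t_2-t_3)} .$$

So $\gamma^2$ is the same constant on both fibres. Reversing $e_1$ changes the sign of $\gamma$, and we obtain (b).

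*Case 3: $\ell\ge2$ and $a\ne0$.* The skew form $a$ has the nonzero vector $\eta_0$ in its kernel, so $k\ge3$. Hence $k=3$, $\ell=2$, and the kernel is the line $\mathbb R\eta_0$. This line is the same for both fibres by Lemma 4.1. So is $\eta_0$, because $\langle H,\eta_0\rangle=2$.

Let $\xi_1,\xi_2$ be an orthonormal basis of $\eta_0^\perp$. Then $a(\xi_1,\xi_2)=\mu e_1$, where $\mu>0$ is a common constant and $e_1$ is a unit field defined on the whole fibre. Complete it locally by $e_2$, and let $w_{jm}(\xi)$ be the entries of $W_\xi$. For $\xi\perp\eta_0$ we have $\alpha_\xi^*\alpha_\xi=\mu^2|\xi|^2e_1\otimes e_1$, and therefore

$$\Pi\big((1-s)\eta_0-\xi\big)=\big(s^2+s\operatorname{tr}W_\xi+\det W_\xi\big)^2+\mu^2|\xi|^2\big((s+w_{22})^2+w_{12}^2\big).$$

The coefficients of $s^3,s^2,s$ determine successively $\operatorname{tr}W_\xi$, $\det W_\xi$ and $w_{22}$. Thus the linear forms $w_{11},w_{22}$ are determined, and $w_{12}$ is determined up to sign. By continuity, and after reversing $e_2$ on $M_2$ if necessary, the components of $W$ and $a$ are the same constants on both fibres.

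It remains to determine $\omega_j=c_{j12}$. The Codazzi equation reads

$$(\nabla_{e_1}W_\xi)e_2-(\nabla_{e_2}W_\xi)e_1=W_{\alpha_\xi e_1}e_2-W_{\alpha_\xi e_2}e_1 .$$

The right side has common constant components. With $\delta=w_{11}-w_{22}$, the left side equals

$$(\delta\omega_1+2w_{12}\omega_2)e_1+(2w_{12}\omega_1-\delta\omega_2)e_2 .$$

If some $W_\xi$ is not scalar, then $\delta^2+4w_{12}^2>0$ for this $\xi$. The system then determines $\omega_1,\omega_2$, and we obtain (b).

If all $W_\xi$ were scalar, then $W_\xi=\frac12\langle H,\xi\rangle I$ on the whole fibre. Its Gauss curvature would be $|H|^2/4>0$, and its Euler characteristic would be positive. This is impossible for a closed surface carrying the unit field $e_1$. □

## 5. DETERMINATION OF THE REGION BY THE OPTIMAL VALUES

**THEOREM 5.1** *Let $T>0$ and let $D_1,D_2\subset\mathbb R^N$ be regions. Assume that $N\le5$, or that one of the regions is the interior of a convex polytope. If $V(D_1)\le V(D_2)$ for every triangular problem (PPC) with horizon $T$, then $D_1$ and $D_2$ are congruent.*

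*Proof.* Take the common reduction of Theorem 3.2.

We first show that $k=N$ if one of the regions, say $D$, is a convex polytope. Let $\delta_1,\dots,\delta_m$ be the distances to the hyperplanes of its facets, and put $\delta=\min_j\delta_j$. A Brownian path leaves $D$ exactly when it leaves one of the $m$ half-spaces. Therefore

$$\operatorname{erfc}\frac{\delta}{2\sqrt s}\le1-\theta_s\le m\operatorname{erfc}\frac{\delta}{2\sqrt s},\qquad\text{whence}\qquad\delta^2=-\lim_{s\to0}4s\log(1-\theta_s).$$

So $\delta$, like the functions $\theta_s\in\mathcal R$, is constant on the components of the fibres of $\pi$ in $D\cap\Omega'$. This set is nonempty, and hence dense in $D$ by analyticity.

For each $j$ we have $\delta=\delta_j$ on a nonempty open subset of $D$. The analytic form $df_1\wedge\dots\wedge df_k\wedge d\delta_j$ vanishes there, and so it vanishes throughout $D$. The normals to the facets span $\mathbb R^N$, which gives $k=N$.

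Thus Theorem 4.1 applies under either assumption. It gives a rigid motion $O$ such that

$$\theta|_{D_2}(Ox)=\theta|_{D_1}(x)\tag{15}$$

on a nonempty open set. By analyticity, (15) holds on a whole component $C$ of $D_1\cap O^{-1}D_2$.

Suppose that $\partial C$ contains a point of $D_1$. This point lies on $\partial(O^{-1}D_2)$. As we approach it from $C$, the left side of (15) tends to zero and the right side has a positive limit, a contradiction. Since $D_1$ is connected, $C=D_1$. In the same way $C=O^{-1}D_2$. □

Applying the theorem in both directions, we see that in low dimension no region is better than a non-congruent one for all purposes.

**COROLLARY 5.1** *Let $D_1,D_2\subset\mathbb R^N$, $N\le5$, be non-congruent regions. For every $T>0$ there is a triangular problem with $V(D_1)<V(D_2)$, and another with $V(D_1)>V(D_2)$. All four values are finite and attained.*

## 6. MODEL OF TWO REGIONS WITH THE SAME OPTIMAL VALUES

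Identify $\mathbb R^6$ with the real $3\times2$ matrices under the Frobenius norm. Let $\sigma(X)=(\sigma_1,\sigma_2)$, $\sigma_1\ge\sigma_2\ge0$, be the singular values of $X$. We call $X$ *regular* if $\sigma_1>\sigma_2>0$. For $N\ge6$ put $Y=(-1,1)^{N-6}$ and

$$D_1=\{X:\sigma_1<1\}\times Y,\qquad D_2=\{X:\sigma_1+\sigma_2<\sqrt2\}\times Y.\tag{16}$$

The first factors are balls of the spectral and nuclear norms, so both regions are convex. These balls meet the plane of diagonal matrices in the squares

$$R_1=\{s:\max(|s_1|,|s_2|)<1\},\qquad R_2=\{s:|s_1|+|s_2|<\sqrt2\}.$$

Let $\mathcal E$ consist of the four vectors $(1,0)$, $(0,1)$, $(1,\pm1)/\sqrt2$. A function of $s\in\mathbb R^2$ is called *symmetric* if it is invariant under the reflections in the lines $e^\perp$, $e\in\mathcal E$. Put

$$\mathcal L=\Delta_s+\sum_{e\in\mathcal E}\frac{1}{\langle e,s\rangle}\,\partial_e,\qquad\rho(s)=\Big(\frac{s_1+s_2}{\sqrt2},\frac{s_1-s_2}{\sqrt2}\Big).$$

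The orthogonal involution $\rho$ interchanges $R_1$ and $R_2$, preserves the sector $s_1>s_2>0$, and permutes $\mathcal E$. Hence composition with $\rho$ preserves symmetry and commutes with $\mathcal L$.

The next lemma is of a known type (compare [3]). We include the proof because we work with classical solutions.

**LEMMA 6.1** *Let $f(s,y,t)\in C^{2,1}(R_i\times Y\times(0,T))$ be symmetric in $s$. Then $\tilde f(X,y,t)=f(\sigma(X),y,t)$ belongs to $C^{2,1}(D_i\times(0,T))$, and $\Delta_X\tilde f=(\mathcal Lf)(\sigma(X),y,t)$ at regular $X$.*

*Proof.* First let $f$ be a symmetric polynomial. Then $\tilde f$ is a polynomial in $|X|^2$, $\det X^{\top}X$, $y$ and $t$. It is invariant under the action $X\mapsto O_1XO_2^{\top}$ of $O(3)\times O(2)$.

Let $E_{jm}$ be the matrix units. At a regular $X=\operatorname{diag}(s)$, four fixed infinitesimal rotations produce the vectors

$$s_1E_{31},\quad s_2E_{32},\quad(s_1-s_2)(E_{21}+E_{12}),\quad(s_1+s_2)(E_{21}-E_{12}).\tag{17}$$

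They span the off-diagonal matrices, so $\nabla_X\tilde f=\operatorname{diag}(\nabla_sf)$. Differentiate the equivariance of $\nabla_X\tilde f$ along these rotations. We find that the vectors (17) are eigenvectors of $\nabla_X^2\tilde f$, with the eigenvalues $\partial_ef/\langle e,s\rangle$, $e\in\mathcal E$. On the diagonal matrices the Hessian is $\nabla_s^2f$. Taking the trace gives the formula.

Since $\partial_ef=0$ on $e^\perp$, the quotient $\partial_ef/\langle e,s\rangle$ is the mean of $\partial_e^2f$ over the perpendicular from $s$ to $e^\perp$. This segment stays in any square $c\overline R_i$, $0<c<1$, that contains $s$. Let $(y,t)$ range over a compact box. Regular matrices are dense, so the $C^{2,1}$ norm of $\tilde f$ for $\sigma(X)\in c\overline R_i$ is at most a constant times the $C^{2,1}$ norm of $f$ for $s\in c\overline R_i$.

On such a set a general $f$ is a $C^{2,1}$ limit of polynomials. They can be made symmetric by averaging, and the lemma follows by passing to the limit. □

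**THEOREM 6.1** *For every $N\ge6$ the convex regions (16) are not congruent, but $V(D_1)=V(D_2)$ for every $T>0$ and every convex problem (1)-(3). In particular, this holds for all problems (PPC).*

*Proof.* Let $u$ be feasible in $D_1$. Average it over $O(3)\times O(2)$ with respect to the Haar probability measure:

$$\bar u(X,y,t)=\int u(O_1XO_2^{\top},y,t)\,dO_1\,dO_2 .$$

This is a classical function satisfying (3). The pair $(\bar u,P\bar u)$ is a mean of points of the convex set $\operatorname{gph}F(\cdot,t)$, so $\bar u$ is feasible. By Jensen's inequality, $J[\bar u]\le J[u]$.

The function $f(s,y,t)=\bar u(\operatorname{diag}(s),y,t)$ is symmetric, and $\bar u=\tilde f$. On $\overline D_2\times[0,T]$ define

$$v(X,y,t)=f(\rho\sigma(X),y,t).$$

It is continuous and satisfies (3). By Lemma 6.1, applied to $f\circ\rho$, it is of class $C^{2,1}$. Since $\rho$ commutes with $\mathcal L$,

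$$(v,Pv)(X,y,t)=(\bar u,P\bar u)\big(\operatorname{diag}(\rho\sigma(X)),y,t\big)$$

for regular $X$, and by continuity for all $X$. Hence $v$ is feasible in $D_2$.

The map $\sigma$ carries Lebesgue measure to a constant multiple of $s_1s_2(s_1^2-s_2^2)\,ds$ on the sector $s_1>s_2>0$. This standard density is the product of the four factors in (17), and it is invariant under $\rho$. So $J[v]=J[\bar u]\le J[u]$, and $V(D_2)\le V(D_1)$. The same construction in the other direction gives equality.

Both regions are symmetric about the origin. A congruence would therefore be linear, and would match the sets of points of $\overline D_1$ and $\overline D_2$ farthest from the origin.

For $D_1$, each component of this set is a copy of $\{X:\sigma(X)=(1,1)\}$. This is the space of orthonormal pairs in $\mathbb R^3$, homeomorphic to $SO(3)$, and its fundamental group has order two. For $D_2$, each component is a copy of $\{X:\sigma(X)=(\sqrt2,0)\}$. This space is doubly covered by $S^2\times S^1$, and its fundamental group is infinite. Hence the regions are not congruent. □

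**REMARK 6.1** *The edges of the two balls are not essential. For $N=6$ the proof applies without change when $R_1$ is replaced by $\{s_1^4+s_2^4<1\}$ and $R_2$ by its image under $\rho$. The resulting convex regions have real analytic boundaries.*

The convexity of the problems, on the other hand, is essential.

**PROPOSITION 6.1** *For every $N$ and every region $D_0\subset\mathbb R^N$ there is a mapping $F(u)$ with closed graph such that (2), (3) with $\beta=0$ is feasible in a region $D$ if and only if $D$ is congruent to a subset of $D_0$. Consequently, the values of all problems (PC) determine the region in every dimension.*

*Proof.* Take the unknowns $u=(w,y,z)\in\mathbb R\times\mathbb R^N\times\mathbb R^{N\times N}$. The following conditions on $(u,Pu)$ define a closed set:

$$Pw=1,\quad w\ge0,\quad y\in w\overline D_0,\quad wz=yy^{\top},$$

$$w^2Pz-w\big(y(Py)^{\top}+(Py)y^{\top}\big)+yy^{\top}=-2w^3I.\tag{18}$$

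For a feasible solution, $w=G_01>0$ in $Q$. Put $\Phi=y/w$, so that $z=w\Phi\Phi^{\top}$. By the product rule, the left side of (18) is the matrix with entries $-2w^3\langle\nabla\Phi_j,\nabla\Phi_m\rangle$. Thus $\Phi(\cdot,t)$ has an orthogonal Jacobian matrix, and it is a rigid motion because $D$ is connected. It maps $D$ into the interior of $\overline D_0$, which is $D_0$. Conversely, any such motion $\Phi$ gives the feasible solution $(w,w\Phi,w\Phi\Phi^{\top})$.

If two regions have the same values for these problems with $g=0$, each is congruent to a subset of the other. They then have equal volumes. Since each is the interior of its closure, they are congruent. □

## 7. CONCLUSION

For a fixed horizon, the optimal values of polyhedral parabolic DFIs with constant coefficients and zero data determine all bounded connected Lipschitz regions of $\mathbb R^N$ up to congruence if and only if $N\le5$. In these dimensions a one-sided comparison over triangular problems is enough. From dimension six on, even the whole class of convex problems with position-independent data fails to separate some convex regions, although convex polytopes remain determined.

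The proof allows arbitrarily many unknown functions and is not quantitative. We do not know whether a bounded number of unknowns suffices, or whether nearly equal optimal values force nearly congruent regions.
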